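# A Sharp Approximate Blackwell Theorem for the Quantum Information Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** One pair of quantum states dominates another in the information order if its hypothesis testing divergence is at least as large at every type-I error. In contrast with Blackwell's classical theorem, dominance need not provide a channel between the pairs. We determine how large this failure can be. For finite-dimensional pairs, dominance always provides a channel that reproduces the second state exactly and the first state with squared fidelity at least $1/2$. A possibly different channel reproduces the second state exactly and the first within trace distance $1/(e-1)$. Both constants are optimal, and both are instances of sharp bounds for an arbitrary monotone comparison of the two testing curves. If the channel may use $k$ copies of the dominating pair, the worst-case infidelity is $\Theta(1/k)$, with no dependence on dimension. Consequently, after the first state is smoothed, dominance extends to every divergence that satisfies data processing.

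## I. Introduction

There are two natural senses in which one binary experiment can be more informative than another. It may allow better tests, or it may allow the other experiment to be simulated. For probability distributions, Blackwell's theorem says that these senses agree [1]. For quantum states they agree on qubits [2], but not in general [3], [4], [5].

Our central result measures the gap between them. Write $(\rho_1,\sigma_1)\succeq_Q(\rho_2,\sigma_2)$ if

$$D_H^\alpha(\rho_1\|\sigma_1)\ge D_H^\alpha(\rho_2\|\sigma_2)\qquad\text{for all }\alpha\in[0,1].$$

For any finite-dimensional pairs in this order, we prove that there are channels $\mathcal E,\mathcal E'$, both mapping $\sigma_1$ exactly to $\sigma_2$, with

$$F(\mathcal E(\rho_1),\rho_2)\ge\frac12,\qquad \frac12\|\mathcal E'(\rho_1)-\rho_2\|_1\le\frac1{e-1}.$$

Here $F$ is the squared fidelity. Neither constant can be improved. Requiring one state to be exact is the usual convention for approximate conversion of pairs [6], [7], [8]. When $\sigma_1,\sigma_2$ are thermal states, it says that the channel is Gibbs-preserving.

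The question is prompted by the work of Warsi, Dasgupta and Hayashi on quantum differential privacy [9]. They show that one commuting pair dominates every $(\varepsilon,\delta)$-private pair. Since a degrading channel may not exist, they pass from dominance to divergence inequalities through the Hockey-Stick integrals of [10]. This reaches only quantities determined by the testing region (see also [11]), and leaves open how much of a channel the order provides.

Several related results are known. For classical pairs, the optimal conversion error is exactly a gap between testing curves [12], [13]. Exact quantum criteria use larger families of decision problems [14]. For many copies of fixed pairs, the conversion rate is a ratio of relative entropies [6], [7], and [8] gives its second-order term for commuting targets.

The closest one-shot results use a single test [6], [7]. One tests the source at a level $v$ and, on acceptance, prepares a smoothed target. Combined with the relation between the testing divergence and the smooth max-divergence [15], [16], this guarantees fidelity $v(1-v)\le1/4$ under dominance. To our knowledge, the optimal guarantee was not known.

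The main difficulty is that the optimal guarantee uses all levels at once, whereas optimal quantum tests at different levels are generally incompatible. We show that this incompatibility can be ignored when the objective is the overlap with a single vector. Every nonsingular dual certificate for the conversion problem produces a *classical* pair that dominates the source, and on that pair all tests can be performed together (Lemma 1).

Two earlier ideas enter the proof. Simultaneous diagonalization by congruence is the device behind Matsumoto's reverse test [17]. Truncating a vector with a spectral projector of a dual variable comes from minimax proofs of the substate theorem [18], [15].

Our contributions, all for finite-dimensional states, are the following.

- *Conversion from one copy.* Any monotone comparison of the two testing curves gives explicit bounds on fidelity and trace distance (Theorem 1).
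- *Conversion from several copies.* Under dominance, $k$ copies of the source produce one copy of the target with infidelity at most $C/k$, for a universal constant $C$ (Theorem 2).
- *Optimality.* In the worst case, the one-copy bounds are sharp for every monotone comparison, and the $k$-copy infidelity is at least $1/(k+1)$ (Theorem 3).
- *Arbitrary divergences.* One smoothed target state satisfies the dominance inequality for all divergences simultaneously (Corollary 2).

**Table I. Comparison with earlier results.**

| Question | Commuting pairs | General pairs, earlier work | General pairs, this work |
|---|---|---|---|
| Conversion under dominance | Exact [1] | Fidelity $1/4$, from [6], [16] | Fidelity $1/2$, distance $1/(e-1)$, both sharp |
| Error at testing gap $\Delta$ | Exactly $\Delta$ [12], [13] | At least $\Delta$ | Sharp upper bound (Corollary 1) |
| Several source copies | One suffices | Asymptotic rates [6], [7] | Worst-case infidelity $\Theta(1/k)$ |
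| Ordered divergences | All | Hockey-Stick $f$-divergences [9] | All, after smoothing |

Section II fixes notation. Sections III and IV treat one and several source copies. Section V proves optimality, and Section VI draws consequences. The two main lemmas are proved in the Appendix.

## II. Notations, Definitions and Facts

All Hilbert spaces are finite-dimensional, and no support conditions are imposed. A *test* is an operator $0\preceq T\preceq\mathbb I$. Probability vectors are identified with diagonal states. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The *source* $(\rho_1,\sigma_1)$ acts on $\mathcal H_1$, and the *target* $(\rho_2,\sigma_2)$ acts on $\mathcal H_2$.

**Definition 1 (Testing divergence and region).** For $\alpha\in[0,1]$, let

$$\beta(\alpha|\rho\|\sigma)=\min\{\operatorname{Tr}[T\sigma]:\ T\text{ a test},\ \operatorname{Tr}[T\rho]\ge1-\alpha\},$$

and let $D_H^\alpha(\rho\|\sigma)=-\ln\beta(\alpha|\rho\|\sigma)$. The *testing region* is the set of points $(\operatorname{Tr}[T\rho],\operatorname{Tr}[T\sigma])$. We abbreviate $\beta_i(\alpha)=\beta(\alpha|\rho_i\|\sigma_i)$. These functions are continuous, convex and nonincreasing.

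**Definition 2 (Quantum information order [5], [9]).** We write $(\rho_1,\sigma_1)\succeq_Q(\rho_2,\sigma_2)$ if $\beta_1\le\beta_2$ on $[0,1]$.

**Definition 3 (Conversion fidelity and distance).** For $k\ge1$, let

$$\mathsf F_k=\max_{\mathcal E}F\big(\mathcal E(\rho_1^{\otimes k}),\rho_2\big),\qquad \mathsf T_k=\min_{\mathcal E}\tfrac12\big\|\mathcal E(\rho_1^{\otimes k})-\rho_2\big\|_1,$$

where $\mathcal E$ ranges over completely positive trace-preserving maps with $\mathcal E(\sigma_1^{\otimes k})=\sigma_2$.

**Fact 1.** The order $\succeq_Q$ is inclusion of testing regions. In particular, both acceptance probabilities of any test on the dominated pair are reproduced by some test on the dominating pair.

*Proof.* The region is convex and invariant under $(x,y)\mapsto(1-x,1-y)$. Since tests can be scaled down, its lower boundary is $x\mapsto\beta(1-x|\rho\|\sigma)$. ∎

**Fact 2 (Neyman–Pearson).** Let $w_i,q_i\ge0$ and $0\le g\le\sum_iw_i$. Consider minimizing $q\cdot t$ over vectors with $0\le t_i\le1$ and $w\cdot t\ge g$. A minimizer is obtained by raising the coordinates with $w_i>0$ from $0$ to $1$, in order of increasing $q_i/w_i$, until $w\cdot t=g$. These minimizers are coordinatewise nondecreasing in $g$.

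Fix a purification $|\psi\rangle\in\mathcal H_2\otimes\mathcal H_R$ of $\rho_2$. Operators on $\mathcal H_2$ act trivially on $\mathcal H_R$. Let $\mathfrak C$ be the set of completely positive trace-nonincreasing maps $\mathcal M$ from $\mathcal H_1$ to $\mathcal H_2\otimes\mathcal H_R$ such that

$$\operatorname{Tr}_R\mathcal M(\sigma_1)\preceq\sigma_2 .$$

This set is compact and convex.

**Fact 3.** For every $\mathcal M\in\mathfrak C$,

$$\mathsf F_1\ge\langle\psi|\mathcal M(\rho_1)|\psi\rangle,\qquad \mathsf T_1\le\operatorname{Tr}\big(|\psi\rangle\langle\psi|-\mathcal M(\rho_1)\big)_+ .$$

*Proof.* There is a state $\zeta$ with $\sigma_2-\operatorname{Tr}_R\mathcal M(\sigma_1)=(1-\operatorname{Tr}\mathcal M(\sigma_1))\zeta$. The channel

$$\mathcal E(X)=\operatorname{Tr}_R\mathcal M(X)+(\operatorname{Tr}X-\operatorname{Tr}\mathcal M(X))\,\zeta$$

maps $\sigma_1$ to $\sigma_2$. The state $\mathcal E(\rho_1)$ has an extension to $\mathcal H_2\otimes\mathcal H_R$ that is at least $\mathcal M(\rho_1)$. Both bounds follow from monotonicity of fidelity and trace distance under the partial trace. ∎

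## III. Quantum Information Ordering and Channel Conversion

For a nondecreasing function $a:[0,1]\to[0,1]$, consider the condition

$$D_H^{a(v)}(\rho_1\|\sigma_1)\ge D_H^{v}(\rho_2\|\sigma_2)\qquad\text{for all }v\in[0,1].\tag{1}$$

Dominance is the case $a(v)=v$. Any two pairs satisfy (1) with $a(v)=\min\{u:\beta_1(u)\le\beta_2(v)\}$. Define

$$\lambda(a)=\inf\Big\{\lambda>0:\ \int_0^1\frac{dv}{\lambda+1-a(v)}\le1\Big\}.$$

**Theorem 1.** *If $a$ is nondecreasing and (1) holds, then*

$$\mathsf F_1\ge1-\int_0^1a(v)\,dv,\qquad \mathsf T_1\le\lambda(a).$$

*In particular, $(\rho_1,\sigma_1)\succeq_Q(\rho_2,\sigma_2)$ implies $\mathsf F_1\ge1/2$ and $\mathsf T_1\le1/(e-1)$.*

The proof rests on the following lemma, which holds for an arbitrary source and target. It replaces the source by a classical pair and the constraint on $\sigma_2$ by one scalar inequality.

**Lemma 1.** *Let $|\phi\rangle\in\mathcal H_2\otimes\mathcal H_R$ be a unit vector and let $b\in\mathbb R$. Suppose that for every pair of probability vectors $(p,q)\succeq_Q(\rho_1,\sigma_1)$ and every $Y\succeq0$ on $\mathcal H_2$, there are operators $\xi_i\succeq0$ on $\mathcal H_2\otimes\mathcal H_R$ with $\operatorname{Tr}\xi_i\le1$ and*

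$$\sum_iq_i\operatorname{Tr}[Y\xi_i]\le\operatorname{Tr}[Y\sigma_2],\qquad \sum_ip_i\langle\phi|\xi_i|\phi\rangle\ge b.\tag{2}$$

*Then $\langle\phi|\mathcal M(\rho_1)|\phi\rangle\ge b$ for some $\mathcal M\in\mathfrak C$.*

The lemma is proved in Appendix A.

*Proof of Theorem 1.*

**Step 1: the classical construction.** Fix $\phi$, $(p,q)$ and $Y$ as in Lemma 1. Write the spectral decomposition $Y=\sum_{x=1}^Ly_x\Pi_x$, with $0\le y_1<\dots<y_L$. Put $y_0=v_0=0$ and

$$v_x=\operatorname{Tr}[\Pi_{\le x}\rho_2],\qquad g_x=1-a(v_{x-1}),$$

where $\Pi_{\le x}=\sum_{x'\le x}\Pi_{x'}$, and similarly for $\Pi_{\ge x}$. The target test $\Pi_{\ge x}$ has type-I error $v_{x-1}$. Hence

$$\beta(a(v_{x-1})|p\|q)\le\beta_1(a(v_{x-1}))\le\beta_2(v_{x-1})\le\operatorname{Tr}[\Pi_{\ge x}\sigma_2].$$

The numbers $g_x$ are nonincreasing. Fact 2 therefore gives classical tests $t^{(1)}\ge\dots\ge t^{(L)}$ with

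$$p\cdot t^{(x)}=g_x,\qquad q\cdot t^{(x)}\le\operatorname{Tr}[\Pi_{\ge x}\sigma_2].$$

Set $t^{(L+1)}=0$ and $g_{L+1}=0$. Let $|\phi_x\rangle$ be the normalization of $\Pi_{\le x}|\phi\rangle$, or zero if that vector vanishes. Define

$$\xi_i=\sum_{x=1}^L\big(t_i^{(x)}-t_i^{(x+1)}\big)|\phi_x\rangle\langle\phi_x| .$$

These operators are positive and have trace at most one. Since $\langle\phi_x|Y|\phi_x\rangle\le y_x$, summation by parts gives

$$\sum_iq_i\operatorname{Tr}[Y\xi_i]\le\sum_x(y_x-y_{x-1})\,q\cdot t^{(x)}\le\operatorname{Tr}[Y\sigma_2].$$

So the first condition in (2) holds. Moreover,

$$\sum_ip_i\langle\phi|\xi_i|\phi\rangle=\sum_x(g_x-g_{x+1})\|\Pi_{\le x}\phi\|^2=\sum_xg_x\|\Pi_x\phi\|^2.\tag{3}$$

**Step 2: fidelity.** Take $\phi=\psi$, so that $\|\Pi_x\phi\|^2=v_x-v_{x-1}$. Since $a$ is nondecreasing, (3) is at least $\int_0^1(1-a(v))\,dv$. This bound does not depend on $(p,q)$ or $Y$. Lemma 1 and Fact 3 give the fidelity claim.

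**Step 3: trace distance.** Fix $\lambda>\lambda(a)$. Monotonicity of $a$ gives

$$\sum_x\frac{v_x-v_{x-1}}{\lambda+g_x}\le\int_0^1\frac{dv}{\lambda+1-a(v)}\le1 .$$

For any unit vector $\phi$, the Cauchy–Schwarz inequality now yields

$$|\langle\phi|\psi\rangle|^2\le\Big(\sum_x\|\Pi_x\phi\|\sqrt{v_x-v_{x-1}}\Big)^2\le\sum_x(\lambda+g_x)\|\Pi_x\phi\|^2 .$$

Thus (3) is at least $|\langle\phi|\psi\rangle|^2-\lambda$. Write $K(\mathcal M)=|\psi\rangle\langle\psi|-\mathcal M(\rho_1)$. By Lemma 1, for every unit vector $\phi$ there is $\mathcal M_\phi\in\mathfrak C$ with

$$\langle\phi|K(\mathcal M_\phi)|\phi\rangle\le\lambda.\tag{4}$$

It remains to find one map that works for all $\phi$. Choose $\mathcal M_*\in\mathfrak C$ to minimize the largest eigenvalue of $K(\mathcal M)$, and call that eigenvalue $\mu$. The operator $K(\mathcal M_*)$ is nonpositive on $\psi^\perp$, so it has at most one positive eigenvalue, counted with multiplicity.

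Suppose that $\mu>\lambda$. Then $\mu$ is simple; let $\phi$ be its unit eigenvector. Along the segment $(1-s)\mathcal M_*+s\mathcal M_\phi$, the largest eigenvalue is differentiable at $s=0$. By (4), its derivative there is at most $\lambda-\mu<0$. This contradicts minimality.

Hence $\operatorname{Tr}K(\mathcal M_*)_+\le\lambda$. Apply Fact 3 and let $\lambda$ decrease to $\lambda(a)$.

Finally, for $a(v)=v$ the integral defining $\lambda(a)$ equals $\ln(1+1/\lambda)$, so $\lambda(a)=1/(e-1)$. ∎

Define the *testing gap* $\Delta$ as the least number in $[0,1]$ for which (1) holds with $a(v)=\min\{1,v+\Delta\}$. For commuting source and target, $\mathsf T_1=\Delta$ [12], [13]. For general pairs this identity is replaced by the following bounds.

**Corollary 1.** *Every source and target satisfy*

$$\Delta\le\mathsf T_1\le\lambda_\Delta,\qquad \mathsf F_1\ge\tfrac12(1-\Delta)^2,$$

*where $\lambda_\Delta$ is the unique positive solution of*

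$$\ln\Big(1+\frac{1-\Delta}{\lambda}\Big)+\frac\Delta\lambda=1 .$$

*Proof.* Pull a target test back through an optimal channel. Its type-II error is unchanged, and its type-I error grows by at most $\mathsf T_1$. This gives $\Delta\le\mathsf T_1$. The other bounds follow by evaluating the integrals in Theorem 1. ∎

## IV. Conversion from Several Copies

Additional source copies make the error small, at a rate that depends neither on the dimensions nor on the spectra of the states.

**Theorem 2.** *There is a universal constant $C$ such that $(\rho_1,\sigma_1)\succeq_Q(\rho_2,\sigma_2)$ implies*

$$\mathsf F_k\ge1-\frac Ck\qquad\text{for every }k\ge1 .$$

The idea is to start from a measured distribution of $\rho_2$ and move probability toward that of $\sigma_2$ whenever a source test indicates $\sigma_1$. We first describe these moves.

Let $P\ne Q$ be distributions on a finite set, and let $\tau=\frac12\|P-Q\|_1$. Wherever $P(x)\ne Q(x)$, put

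$$\eta(x)=\frac{|P(x)-Q(x)|}{\max\{P(x),Q(x)\}}\in(0,1].$$

List the points with $P(x)>Q(x)$ in order of nonincreasing $\eta$. Assign them consecutive subintervals of $(0,\tau]$ of lengths $|P(x)-Q(x)|$, and let $x_+(r)$ be the point whose interval contains $r$. Define $x_-(r)$ in the same way from the points with $P(x)<Q(x)$. Then

$$Q=P+\int_0^\tau\big(\mathbf 1_{x_-(r)}-\mathbf 1_{x_+(r)}\big)\,dr,\tag{5}$$

where $\mathbf 1_x$ is the point mass at $x$. Set

$$\eta_\pm(r)=\eta(x_\pm(r)),\qquad \bar\eta=\max\{\eta_+,\eta_-\},\qquad H(r)=\int_0^r\bar\eta(r')\,dr' .$$

The cost of a move will be governed by

$$\theta_k(u)=\min\left\{\frac{\operatorname{Tr}[T\rho_1^{\otimes k}]}{\operatorname{Tr}[T\sigma_1^{\otimes k}]^2}:\ T\text{ a test},\ \operatorname{Tr}[T\sigma_1^{\otimes k}]\ge u\right\},\qquad 0<u\le1 .$$

**Lemma 2.** *There is a universal constant $C_1$ with the following property. If $(\rho_1,\sigma_1)\succeq_Q(P,Q)$, then for all $k\ge1$ and $r\in(0,\tau]$,*

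$$\theta_k(\eta_+(r))\le\min\Big\{1,\frac{C_1}{(kH(r))^2}\Big\}.$$

The lemma is proved in Appendix B.

*Proof of Theorem 2.* We apply Lemma 1 to the source $(\rho_1^{\otimes k},\sigma_1^{\otimes k})$, with $\phi=\psi$. Fix a classical pair $(p,q)$ dominating this source, and fix $Y\succeq0$ with spectral decomposition $\sum_xy_x\Pi_x$. Put

$$P(x)=\operatorname{Tr}[\Pi_x\rho_2],\qquad Q(x)=\operatorname{Tr}[\Pi_x\sigma_2].$$

Then $(\rho_1,\sigma_1)\succeq_Q(P,Q)$. If $P=Q$, the choice $\xi_i=|\psi\rangle\langle\psi|$ satisfies (2) with $b=1$. Assume from now on that $P\ne Q$.

**Step 1: vectors associated with distributions.** Write $|\psi\rangle=\sum_x\sqrt{P(x)}|\psi_x\rangle$, where $\psi_x$ is a unit vector in the range of $\Pi_x$. For a distribution $W$, put $|\psi_W\rangle=\sum_x\sqrt{W(x)}|\psi_x\rangle$. Using $s^2\ge2s-1$, we have

$$\langle\psi_W|Y|\psi_W\rangle=\sum_xy_xW(x),\qquad |\langle\psi|\psi_W\rangle|^2\ge1-\sum_x\big(\sqrt{P(x)}-\sqrt{W(x)}\big)^2.\tag{6}$$

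**Step 2: a random distribution.** For each of the finitely many values $u$ of $\eta_+$, choose a test $T_u$ attaining $\theta_k(u)$. By Fact 1, a randomized classical test on $(p,q)$ has the same two acceptance probabilities. Run all these classical tests on one sample $i$.

For each $r$, with $u=\eta_+(r)$, set $c(r)=1/\operatorname{Tr}[T_u\sigma_1^{\otimes k}]$ if the corresponding test accepts, and $c(r)=0$ otherwise. Then

$$c(r)\in\{0\}\cup[1,1/\eta_+(r)],\qquad \mathbb E_q\,c(r)=1,\qquad \mathbb E_p\,c(r)^2=\theta_k(\eta_+(r)).$$

Define

$$W=P+\int_0^\tau c(r)\big(\mathbf 1_{x_-(r)}-\mathbf 1_{x_+(r)}\big)\,dr .$$

A point with $P(x)>Q(x)$ loses at most $(P(x)-Q(x))/\eta(x)=P(x)$, so $W$ is a distribution. By (5), $\mathbb E_qW=Q$. It follows from (6) that the states

$$\xi_i=\mathbb E\big[\,|\psi_W\rangle\langle\psi_W|\ \big|\ i\,\big]$$

satisfy the first condition in (2) with equality.

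**Step 3: the loss of overlap.** Fix $x$ with $P(x)\ne Q(x)$, and let a bar denote the average over its interval. Then $|W(x)-P(x)|=|P(x)-Q(x)|\,\bar c$.

If $P(x)>Q(x)$, we use $(\sqrt P-\sqrt W)^2\le(P-W)^2/P$. If $P(x)<Q(x)$ and $\bar c>0$, we use $(\sqrt P-\sqrt W)^2\le(P-W)^2/W$, together with $W(x)\ge\min\{1,\bar c\}Q(x)$. In every case,

$$\big(\sqrt{P(x)}-\sqrt{W(x)}\big)^2\le|P(x)-Q(x)|\,\eta(x)\max\{\bar c,\bar c^{\,2}\}\le|P(x)-Q(x)|\,\eta(x)\,\overline{c^2}.$$

The last step uses $c\le c^2$ and Jensen's inequality. Sum over $x$, take expectations, and apply (6) and Lemma 2:

$$\begin{aligned}1-\sum_ip_i\langle\psi|\xi_i|\psi\rangle&\le\int_0^\tau(\eta_+(r)+\eta_-(r))\,\theta_k(\eta_+(r))\,dr\\&\le2\int_0^\infty\min\Big\{1,\frac{C_1}{(kH)^2}\Big\}\,dH=\frac{4\sqrt{C_1}}k .\end{aligned}$$

Lemma 1 and Fact 3 finish the proof, with $C=4\sqrt{C_1}$. ∎

## V. Optimality of the Bounds

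The worst case is approached by commuting sources and targets whose first state is pure.

**Theorem 3.** *Let $a:[0,1]\to[0,1]$ be nondecreasing, let $k\ge1$, and let $\gamma>0$. There are a commuting source and a target with $\rho_2$ pure that satisfy (1) and*

$$\mathsf F_k\le1-\int_0^1a(v)^k\,dv+\gamma,\qquad \mathsf T_k\ge\lambda(a^k)-\gamma,$$

*where $a^k$ is the pointwise power. Hence both bounds in Theorem 1 are sharp for every $a$. Under dominance, the supremum of $1-\mathsf F_k$ lies between $1/(k+1)$ and $C/k$.*

*Proof.* Fix $d\ge3$ and a small $t>0$. Put $m_0=0$ and $m_j=(k+1)^j$ for $j\ge1$. The target is

$$\rho_2=|\chi\rangle\langle\chi|,\qquad|\chi\rangle=\frac1{\sqrt d}\sum_{i=0}^{d-1}|i\rangle,\qquad \sigma_2=\frac1{N_t}\sum_{i=0}^{d-1}t^{m_i}|i\rangle\langle i|,$$

with normalization $N_t\in[1,2]$. The source is the classical pair $(p,q)$ on $\{0,\dots,d\}$ determined by

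$$\sum_{i<j}p_i=a\Big(\frac{j-1}d\Big)\quad(1\le j\le d),\qquad q_j=t^{m_{j+1}}\quad(1\le j<d),\qquad q_d=0 .$$

The remaining masses are assigned to $p_d$ and $q_0$.

**Step 1: condition (1).** We claim that $\beta_2(j/d)\ge2t^{m_{j+1}}$ for $1\le j<d$ and all sufficiently small $t$. Otherwise, a limit of tests as $t\to0$ gives a test $T$ with $\langle\chi|T|\chi\rangle\ge1-j/d$ and $\langle i|T|i\rangle=0$ for all $i\le j$. Such a test is supported on $d-j-1$ coordinates, so $\langle\chi|T|\chi\rangle\le1-(j+1)/d$. This is a contradiction.

The source test $\{j,\dots,d\}$ has type-I error $a((j-1)/d)$. Its type-II error is at most $2t^{m_{j+1}}$, and is zero for $j=d$. For $1\le j\le d$ and $v\in[(j-1)/d,j/d]$, we obtain

$$\beta_1(a(v))\le\beta_1\big(a((j-1)/d)\big)\le\beta_2(j/d)\le\beta_2(v).$$

This is (1).

**Step 2: the possible outputs.** Let $\mathcal E$ map $q^{\otimes k}$ to $\sigma_2$. A source string whose largest letter is $j<d$ has $q^{\otimes k}$-probability at least $t^{km_{j+1}}$. Its output state is therefore at most $t^{-km_{j+1}}\sigma_2$.

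For $i\ge j+2$ we have $m_i>km_{j+1}$. Thus every limit of this output state as $t\to0$ is supported on the coordinates $i\le j+1$. For $j=d$ the same statement is trivial.

Consequently, every limit point $\tilde\rho$ of the outputs $\mathcal E(p^{\otimes k})$ satisfies, for all vectors $\phi$,

$$\langle\phi|\tilde\rho|\phi\rangle\le\sum_ig_i|\phi_i|^2.\tag{7}$$

Here $g_i$ is the $p^{\otimes k}$-probability that the largest letter is at least $i-1$. Explicitly, $g_0=g_1=1$, and $g_i=1-a((i-2)/d)^k$ for $i\ge2$.

**Step 3: the two errors.** Taking $\phi=\chi$ in (7) bounds the fidelity by $d^{-1}\sum_ig_i$. This tends to $1-\int_0^1a^k$ as $d\to\infty$.

Next let $0<\lambda<\lambda(a^k)$; if there is no such $\lambda$, the distance claim is trivial. For large $d$, the Riemann sum $\kappa=d^{-1}\sum_i(\lambda+g_i)^{-1}$ exceeds $1$. The unit vector with $\phi_i\propto(\lambda+g_i)^{-1}$ satisfies

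$$|\langle\phi|\chi\rangle|^2=\kappa\sum_i(\lambda+g_i)|\phi_i|^2>\lambda+\langle\phi|\tilde\rho|\phi\rangle .$$

Hence $\frac12\|\tilde\rho-\rho_2\|_1>\lambda$. Choosing first $d$ large and then $t$ small proves both claims. ∎

## VI. Consequences for Divergences and Differential Privacy

Call a function $\mathbb D$ of pairs of states a *divergence* if it does not increase under channels. The dominance theorem of [9] covers Hockey-Stick $f$-divergences. The results above cover every divergence, at the price of smoothing the first state.

**Corollary 2.** *Suppose that $(\rho_1,\sigma_1)\succeq_Q(\rho_2,\sigma_2)$. There is a state $\tilde\rho$ with $F(\tilde\rho,\rho_2)\ge1/2$ such that every divergence satisfies*

$$\mathbb D(\tilde\rho\|\sigma_2)\le\mathbb D(\rho_1\|\sigma_1).$$

*For each $k\ge1$, there is a state $\tilde\rho_k$ with $F(\tilde\rho_k,\rho_2)\ge1-C/k$ such that every divergence additive under tensor products satisfies*

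$$\mathbb D(\tilde\rho_k\|\sigma_2)\le k\,\mathbb D(\rho_1\|\sigma_1).$$

*Proof.* Take the outputs of the channels in Theorems 1 and 2, and apply data processing. ∎

The constant $1/2$ is optimal here too. Indeed, the function that is $0$ on channel images of the source and $1$ on all other pairs is a divergence, and Theorem 3 applies to it.

Now consider a privacy requirement that confines the testing region of an output pair to that of a fixed finite-dimensional reference pair. By [9], $(\varepsilon,\delta)$-differential privacy is such a requirement. Its reference pair is the classical mechanism of [19]:

$$\rho_{(\varepsilon,\delta)}=\operatorname{diag}\Big(\delta,\ \frac{(1-\delta)e^\varepsilon}{1+e^\varepsilon},\ \frac{1-\delta}{1+e^\varepsilon},\ 0\Big),$$

with $\sigma_{(\varepsilon,\delta)}$ obtained by reversing the diagonal.

For $0<\delta<1$, this pair cannot simulate every private pair exactly. Two distinct pure states at trace distance at most $\delta$ form a private pair, and an exact channel would have to send the second basis state to both of them.

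Theorems 1 and 2 show that approximate simulation is always possible. One run of the reference mechanism simulates any private pair with one designated state exact and the other at fidelity at least $1/2$. With $k$ runs the fidelity is at least $1-C/k$. These guarantees hold uniformly over all reference pairs; we do not claim that they are optimal for any particular $(\varepsilon,\delta)$.

## VII. Conclusion

For finite-dimensional pairs, the quantum information order implies channel conversion up to a dimension-independent error in one state. The worst-case fidelity is exactly $1/2$, and the worst-case trace distance is exactly $1/(e-1)$. With $k$ source copies, the worst-case infidelity has order $1/k$.

We have not determined the best constant in the last statement. Theorems 1 and 3 suggest that the worst-case fidelity may be exactly $k/(k+1)$, which we have proved only for $k=1$. Our channels come from semidefinite duality, and a direct description of them would also be of interest.

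## Appendix

### A. Proof of Lemma 1

Let $\rho=\rho_1^{\mathsf T}$ and $\sigma=\sigma_1^{\mathsf T}$ be the transposes of the source states. They have the same testing region as the source.

**Step 1: duality.** In terms of the Choi operator $J$, the maximum of $\langle\phi|\mathcal M(\rho_1)|\phi\rangle$ over $\mathfrak C$ is

$$\max\big\{\operatorname{Tr}[J(\rho\otimes|\phi\rangle\langle\phi|)]:\ J\succeq0,\ \operatorname{Tr}_{2R}J\preceq\mathbb I,\ \operatorname{Tr}_{1R}[(\sigma\otimes\mathbb I)J]\preceq\sigma_2\big\}.$$

The dual program minimizes $\operatorname{Tr}N+\operatorname{Tr}[Y\sigma_2]$ over $N,Y\succeq0$ subject to

$$N\otimes\mathbb I+\sigma\otimes Y\succeq\rho\otimes|\phi\rangle\langle\phi| .\tag{8}$$

The primal is feasible and the dual is strictly feasible, so their values agree. Adding a small multiple of $\mathbb I$ to $N$ preserves (8). It therefore suffices to prove $\operatorname{Tr}N+\operatorname{Tr}[Y\sigma_2]\ge b$ for feasible points with $N\succ0$.

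**Step 2: a common decomposition.** Diagonalize

$$N^{-1/2}\sigma N^{-1/2}=\sum_i\kappa_i|u_i\rangle\langle u_i|,$$

and put $h_i=\langle\phi|(\mathbb I+\kappa_iY)^{-1}|\phi\rangle>0$. Conjugating (8) by $N^{-1/2}$ gives

$$\sum_i|u_i\rangle\langle u_i|\otimes(\mathbb I+\kappa_iY)\succeq N^{-1/2}\rho N^{-1/2}\otimes|\phi\rangle\langle\phi| .$$

For an arbitrary vector $|z\rangle=\sum_iz_i|u_i\rangle$, evaluate both sides on

$$\sum_i\frac{z_i}{h_i}\,|u_i\rangle\otimes(\mathbb I+\kappa_iY)^{-1}|\phi\rangle .$$

The result is $\sum_i|z_i|^2/h_i\ge\langle z|N^{-1/2}\rho N^{-1/2}|z\rangle$. Now define

$$n_i=\langle u_i|N|u_i\rangle,\qquad \pi_i=\frac{N^{1/2}|u_i\rangle\langle u_i|N^{1/2}}{n_i},\qquad q_i=\kappa_in_i,\qquad w_i=\frac{n_i}{h_i}.$$

Each $\pi_i$ is a state, and we have shown that

$$N=\sum_in_i\pi_i,\qquad\sigma=\sum_iq_i\pi_i,\qquad\rho\preceq\sum_iw_i\pi_i .\tag{9}$$

Cauchy–Schwarz also gives $|\phi\rangle\langle\phi|\preceq h_i(\mathbb I+\kappa_iY)$, that is,

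$$w_i|\phi\rangle\langle\phi|\preceq n_i\mathbb I+q_iY.\tag{10}$$

**Step 3: a dominating classical pair.** Taking traces in (9) shows that $\sum_iq_i=1$ and $\sum_iw_i\ge1$. Order the indices by increasing $q_i/w_i$.

If necessary, split one index into two, dividing $(n_i,q_i,w_i)$ proportionally and keeping the same $\pi_i$. This preserves (9) and (10), and lets us assume that an initial segment has total $w$-mass exactly one. Put $p_i=w_i$ on that segment and $p_i=0$ elsewhere.

Let $T$ be a test with $\operatorname{Tr}[T\rho]\ge1-\alpha$. By (9), the vector $t_i=\operatorname{Tr}[T\pi_i]$ satisfies $w\cdot t\ge1-\alpha$ and $q\cdot t=\operatorname{Tr}[T\sigma]$. Replace $t$ by the minimizer in Fact 2 for $g=1-\alpha$. This does not increase $q\cdot t$. The minimizer is supported on the initial segment, so $p\cdot t=1-\alpha$. Hence $(p,q)\succeq_Q(\rho_1,\sigma_1)$.

**Step 4: conclusion.** Take the operators $\xi_i$ that the hypothesis provides for this $(p,q)$ and $Y$. Using (10), $p_i\le w_i$ and (2),

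$$\operatorname{Tr}N\ge\sum_in_i\operatorname{Tr}\xi_i\ge\sum_ip_i\langle\phi|\xi_i|\phi\rangle-\sum_iq_i\operatorname{Tr}[Y\xi_i]\ge b-\operatorname{Tr}[Y\sigma_2].$$

This proves Lemma 1. ∎

### B. Proof of Lemma 2

Write $(\rho,\sigma)=(\rho_1,\sigma_1)$, fix $r$, and put $H=H(r)\le r\le1$. In this proof, $c$ and $C$ denote positive universal constants that may change from line to line.

The test $\mathbb I$ gives $\theta_k\le1$. We may therefore assume that $kH\ge C_0$, for a large universal constant $C_0\ge6$. A constant $\eta_*\in(0,3/4)$ will be fixed in Case 3, independently of $C_0$, and $C_0$ is chosen afterwards.

By Fact 1, every set $S$ has an associated one-copy source test with acceptance probabilities $(P(S),Q(S))$. We use the sets

$$S^\pm(u)=\{x:\ \pm(P(x)-Q(x))>0,\ \eta(x)\ge u\}.$$

**Case 1: $\eta_+(r)\ge3/4$.** Put $S=S^+(\eta_+(r))$ and $\kappa=1-\eta_+(r)\le1/4$. Then $P(S)\ge r\ge H$ and $Q(S)\le\kappa P(S)$.

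Apply the associated test to each copy, and let $B$ count the acceptances. Let $T$ be the event $B<kP(S)/2+1$. Markov's inequality applied to $B(B-1)$ gives

$$1-\operatorname{Tr}[T\sigma^{\otimes k}]\le\frac{k^2Q(S)^2}{(kP(S)/2)^2}\le4\kappa^2\le\kappa .$$

So $T$ is feasible for $\theta_k(\eta_+(r))$. Since $kP(S)\ge4$, the threshold is at most $3kP(S)/4$. Chernoff's bound then gives $\operatorname{Tr}[T\rho^{\otimes k}]\le e^{-kH/32}$. As $\operatorname{Tr}[T\sigma^{\otimes k}]\ge3/4$, the claim follows.

**Case 2: $\eta_+(r)<3/4$ and $\bar\eta(r)\ge\eta_*$.** For one of the two signs, $S=S^\pm(\eta_*)$ satisfies

$$|P(S)-Q(S)|\ge H,\qquad|P(S)-Q(S)|\ge\eta_*\max\{P(S),Q(S)\}.$$

Thus $(\sqrt{P(S)}-\sqrt{Q(S)})^2\ge\eta_*H/4$. The two Bernoulli distributions produced by the associated test have Bhattacharyya coefficient at most $1-\eta_*H/8$.

The maximum-likelihood decision on $k$ outcomes therefore has error probabilities summing to at most $e^{-\eta_*kH/8}$. For large $C_0$ this is at most $1/4$. The event that this decision selects $\sigma$ is then feasible, and it gives the claim.

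**Case 3: $\bar\eta(r)<\eta_*$.** Here $H$ may be spread over many incompatible tests, and we combine them in a collective measurement. Restrict to the support of $\omega=\rho+\sigma$, so that $\omega\succ0$.

*Step 1: a one-copy observable.* Choose the integer $J$ with $2^{-J}\le\bar\eta(r)<2^{1-J}$. Since $\bar\eta\ge2^{-J}$ on $(0,r]$, one of the two signs satisfies

$$h:=\sum_{x\in S^\pm(2^{-J})}|P(x)-Q(x)|\,\eta(x)\ge H/2 .$$

Fix that sign. For $0\le j\le J$, let $T_j$ be the source test associated with $S^\pm(2^{-j})$, and put

$$A=\sum_{j=0}^J2^{-j}T_j,\qquad t_j=\operatorname{Tr}[\omega T_j],\qquad s_j=4^{-j}t_j .$$

The numbers $t_j$ are nondecreasing. Summing the geometric series separately for each $x$, and using $(P(x)+Q(x))\eta(x)\le2|P(x)-Q(x)|$, gives

$$|\operatorname{Tr}[(\rho-\sigma)A]|\ge\frac h2,\qquad\sum_js_j\le\frac83h .\tag{11}$$

The triangle inequality and $T_j^2\preceq T_j$ give

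$$\operatorname{Tr}[\omega A^2]\le\Big(\sum_j\sqrt{s_j}\Big)^2\le C(J+1)h.\tag{12}$$

We also need an estimate without the factor $J+1$. Consider $f(w)=\operatorname{Tr}[\omega^wT_j\omega^{1-w}T_{j'}]$ on the strip $1/2\le\operatorname{Re}w\le1$, where it is bounded and analytic. For real $y$, the operator $\omega^{iy}T_j\omega^{-iy}$ is a test with $\omega$-weight $t_j$. Consequently:

- On $\operatorname{Re}w=1/2$, positivity gives $|f(w)|\le\min\{t_j,t_{j'}\}$.
- On $\operatorname{Re}w=1$, Cauchy–Schwarz gives $|f(w)|\le\sqrt{t_jt_{j'}}$.

The three-lines theorem yields $|f(3/4)|\le\min\{t_j,t_{j'}\}^{3/4}\max\{t_j,t_{j'}\}^{1/4}$. Substituting $t_j=4^js_j$, we find

$$2^{-j-j'}|f(3/4)|\le2^{-|j-j'|/2}(s_j+s_{j'}).$$

Sum over $j,j'$. In an eigenbasis of $\omega$, with eigenvalues $\omega_\mu$, the result is

$$\sum_{\mu,\nu}\omega_\mu^{3/4}\omega_\nu^{1/4}|A_{\mu\nu}|^2\le Ch.\tag{13}$$

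*Step 2: selecting one range of eigenvalue ratios.* Let $L=\lceil4\log_2(J+1)\rceil$. For $0\le l<L$, let $z_l$ keep the entries of $A$ with $2^l\le\omega_\mu/\omega_\nu<2^{l+1}$. Entries with $\omega_\mu=\omega_\nu$ receive weight $1/2$. Let $z_L$ keep the entries with $\omega_\mu/\omega_\nu\ge2^L$. Then $A=\sum_{l=0}^L(z_l+z_l^\dagger)$.

Using (13) for $l<L$ and (12) for $l=L$, we obtain

$$\operatorname{Tr}[\omega z_lz_l^\dagger]\le C2^{l/4}h,\qquad\operatorname{Tr}[\omega z_l^\dagger z_l]\le2^{-l}\operatorname{Tr}[\omega z_lz_l^\dagger]\le C2^{-3l/4}h.\tag{14}$$

By (11) and the convergence of $\sum_l2^{-l/24}$, some $l$ satisfies

$$|\operatorname{Tr}[(\rho-\sigma)z_l]|\ge c\,2^{-l/24}h .$$

Fix this $l$, and write $z=z_l$ and $\Lambda=2^l\le2(J+1)^4$.

*Step 3: a collective test.* Put $n=\lfloor k/2\rfloor$ and $M=nh$, so that $M\ge kH/6\ge1$. On $n$ copies, let

$$Z=\sum_{i=1}^n\big(z^{(i)}-\operatorname{Tr}[\rho z]\,\mathbb I\big),\qquad m=|\operatorname{Tr}[\sigma^{\otimes n}Z]|\ge c\Lambda^{-1/24}M,$$

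where $z^{(i)}$ acts on copy $i$. The product structure and (14) imply

$$\operatorname{Tr}[\rho^{\otimes n}Z^\dagger Z]\le C\Lambda^{-3/4}M,\qquad\operatorname{Tr}[\sigma^{\otimes n}ZZ^\dagger]\le m^2+C\Lambda^{1/4}M .$$

Let $E$ be the spectral projector of $Z^\dagger Z$ for $(m^2/4,\infty)$. Markov's inequality gives

$$\operatorname{Tr}[\rho^{\otimes n}E]\le\frac{C\Lambda^{-2/3}}M.\tag{15}$$

Since $\|Z(\mathbb I-E)\|\le m/2$, we have $|\operatorname{Tr}[\sigma^{\otimes n}ZE]|\ge m/2$. By Cauchy–Schwarz and $M\ge1$,

$$\operatorname{Tr}[\sigma^{\otimes n}E]\ge\frac{m^2}{4\operatorname{Tr}[\sigma^{\otimes n}ZZ^\dagger]}\ge c\Lambda^{-1/3}.\tag{16}$$

Take $T=E\otimes E$, ignoring one copy if $k$ is odd. Equations (15) and (16) give

$$\frac{\operatorname{Tr}[T\rho^{\otimes k}]}{\operatorname{Tr}[T\sigma^{\otimes k}]^2}\le\frac C{M^2}\le\frac{36C}{(kH)^2},\qquad\operatorname{Tr}[T\sigma^{\otimes k}]\ge c(J+1)^{-8/3}.$$

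Finally, fix $\eta_*$ so small that $c(J+1)^{-8/3}\ge2^{1-J}$ whenever $2^{-J}<\eta_*$. Then $\operatorname{Tr}[T\sigma^{\otimes k}]>\bar\eta(r)\ge\eta_+(r)$, so $T$ is feasible. This proves Lemma 2. ∎
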